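# A Short Convergence Proof for an Augmented Lagrangian Algorithm with Linear Constraints and Several Penalty Parameters

Claude

*Autonomous unpublished manuscript*

**Keywords:** augmented Lagrangian methods, linear constraints, multiple penalty parameters, error bounds.

## Abstract

We give a short, self-contained proof of the main convergence results of Conn, Gould, Sartenaer and Toint for their augmented Lagrangian algorithm, in which linear inequalities stay in the subproblems and each subset of the equality constraints has its own penalty parameter. For twice continuously differentiable data, a limit point is a Kuhn-Tucker point whenever the Jacobian of the equalities has full row rank on the null space of the linear constraints active there. If the whole sequence converges and their nonsingularity assumption on the reduced Kuhn-Tucker matrices holds at the limit, then every penalty parameter is eventually constant and the convergence is R-linear. The second result is derived from an exact recursion for the constraint values, which treats all the penalty parameters at once. The Lipschitz continuity of second derivatives assumed in the original proof is not needed.

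## 1 Introduction

This paper concerns the nonlinear program

$$\min_{x\in\mathbb R^n} f(x)\quad\text{subject to}\quad c(x)=0,\quad Ax-b\ge 0, \tag{1.1}$$

where $f:\mathbb R^n\to\mathbb R$ and $c:\mathbb R^n\to\mathbb R^m$ are smooth and $A$ has $p$ rows. Partition the equality constraints into subsets $\mathcal Q_1,\dots,\mathcal Q_q$, and write $w_{[j]}$ for the part of an $m$-vector $w$ indexed by $\mathcal Q_j$. With a penalty parameter $\mu_j>0$ for each subset, the augmented Lagrangian of Hestenes (1969) and Powell (1969) takes the form

$$\Phi(x,\lambda,\mu)=f(x)+\lambda^Tc(x)+\sum_{j=1}^q\frac{1}{2\mu_j}\|c(x)_{[j]}\|^2. \tag{1.2}$$

Building on Conn, Gould and Toint (1991), Conn, Gould, Sartenaer and Toint (1996), henceforth CGST, proposed to minimize (1.2) approximately subject to the linear constraints. Each subset then undergoes a feasibility test, which decides whether its multipliers or its penalty parameter are updated. CGST proved that limit points satisfying a rank condition are stationary (their Theorem 4.6). For a convergent sequence satisfying a nonsingularity condition, they also proved that no penalty parameter tends to zero and that the rate is R-linear (their Theorems 5.5–5.7). A textbook account of this family of methods appears in Conn, Gould and Toint (2000, Chapter 14). Kolda, Lewis and Torczon (2006) and Borie, Bastin and Dellacherie (2026) base later algorithms on the CGST analysis.

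The difficult part is the lower bound on the penalty parameters. CGST first derive two families of perturbation estimates, according to whether all or only some of the parameters vanish. They then prove convergence of the multipliers, bound the largest parameter by an induction, and bound the others by a separate argument. We know of no simpler published proof for this algorithm with $q>1$.

We replace that chain by one error bound and one recursion. The recursion shows that, late in the run, a feasibility test can fail only if some test failed at the preceding iteration. Either the failures stop, or they occur at every late iteration. In the latter case the same recursion makes the violation shrink faster than the tolerance, which is impossible. The global proof is shortened too: it needs no perturbation theory for convex programs and no formula for the derivative of the multiplier estimates. We recover all four theorems, without assuming bounded iterates in the first or Lipschitz continuous Hessians in the others.

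Several ingredients are borrowed. The least-squares estimate in Theorem 4.3, the statement of Lemma 4.2, the use of geometric series to prove it, and the passage to a fixed set of dominant constraints all come from CGST. The comparison of two decay rates that ends Lemma 5.2 has a counterpart in their Theorem 5.6. Basing the local analysis of a multiplier method on a primal-dual error bound is also established practice; see Birgin, Fernández and Martínez (2012), Fernández and Solodov (2012), Izmailov, Kurennoy and Solodov (2015) and Kanzow and Steck (2018). Those papers, like Andreani et al. (2008), study other rules for updating the penalty. Our contribution is the argument of Lemma 5.2 and the shorter route that it permits.

Section 2 fixes the notation and Section 3 recalls the algorithm. Sections 4 and 5 contain the global and asymptotic proofs. Section 6 records an extension and an example, and Section 7 concludes.

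## 2 The problem and its notation

We retain the labels that CGST give to their assumptions. Their AS3 (bounded iterates) and AS5 (Lipschitz continuous Hessians) play no part in Sections 4 and 5. The next two are in force throughout.

**AS1:** The polyhedron $\mathcal B=\{x\mid Ax-b\ge0\}$ is not empty.

**AS2:** At every point of $\mathcal B$, both $f$ and $c$ are twice continuously differentiable.

Norms are Euclidean. Let $g$ be the gradient of $f$ and $J$ the Jacobian of $c$. The Lagrangian $f(x)+\lambda^Tc(x)$ has gradient $g^\ell(x,\lambda)=g(x)+J(x)^T\lambda$ and Hessian $H^\ell(x,\lambda)$ with respect to $x$.

For $D\subseteq\{1,\dots,p\}$, let $A_D$ and $b_D$ consist of the rows $a_i^T$ and entries $b_i$ with $i\in D$. Let the columns of $Z_D$ be an orthonormal basis of the null space of $A_D$, and put

$$N(D)=\{A_D^T\xi\mid \xi\le0\},$$

with $Z_\emptyset=I$ and $N(\emptyset)=\{0\}$. The cone $N(D)$ is finitely generated, hence closed, and it grows with $D$. Since $Z_D^T$ annihilates it,

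$$\|Z_D^Tv\|\le \operatorname{dist}(v,N(D))\quad\text{for all }v\in\mathbb R^n. \tag{2.1}$$

Given $x_*\in\mathcal B$, let $\mathcal A_*=\{i\mid a_i^Tx_*=b_i\}$ and $Z_*=Z_{\mathcal A_*}$. Then $x_*$ is a *Kuhn-Tucker point* with multipliers $\lambda_*$ if

$$c(x_*)=0\quad\text{and}\quad -g^\ell(x_*,\lambda_*)\in N(\mathcal A_*).$$

Wherever $B(x)=J(x)Z_*$ has rank $m$, the *least-squares multiplier estimate* is

$$\lambda(x)=-M(x)Z_*^Tg(x),\quad\text{where } M(x)=\big(B(x)B(x)^T\big)^{-1}B(x). \tag{2.2}$$

Because $M(x)B(x)^T=I$, every $\lambda\in\mathbb R^m$ satisfies

$$\lambda-\lambda(x)=M(x)Z_*^Tg^\ell(x,\lambda). \tag{2.3}$$

## 3 The algorithm

At iteration $k$ we write $\alpha_k=\max_j\mu_{k,j}$ and $\nabla_x\Phi_k=\nabla_x\Phi(x_k,\lambda_k,\mu_k)$. The first-order multiplier estimate $\bar\lambda_k$ is defined by

$$c(x_k)_{[j]}=\mu_{k,j}(\bar\lambda_k-\lambda_k)_{[j]}\qquad(j=1,\dots,q), \tag{3.1}$$

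so that $\nabla_x\Phi_k=g^\ell(x_k,\bar\lambda_k)$. The results concern infinite runs, and we therefore omit the termination test from the algorithm of CGST.

**Algorithm 3.1**

**Step 0 [Initialization].** Choose $\lambda_0\in\mathbb R^m$, $\mu_0\in(0,1)^q$, $\kappa_0>0$ and $\tau,\alpha_\eta,\beta_\eta\in(0,1)$. Set $k=0$.

**Step 1 [Tolerances].** If $k=0$ or $\alpha_k<\alpha_{k-1}$, call iteration $k$ a *restart* and set

$$\omega_k=\alpha_k,\qquad \eta_k=\alpha_k^{\alpha_\eta}. \tag{3.2}$$

Otherwise set

$$\omega_k=\alpha_k\,\omega_{k-1},\qquad \eta_k=\alpha_k^{\beta_\eta}\eta_{k-1}. \tag{3.3}$$

**Step 2 [Inner iteration].** Compute $x_k\in\mathcal B$ with

$$\|P_{T_k}(-\nabla_x\Phi_k)\|\le\omega_k. \tag{3.4}$$

Here $P_{T_k}$ projects onto the polar cone $T_k$ of $N(D_k)$, and $D_k=\{i\mid a_i^Tx_k-b_i\le\kappa_0\omega_k\}$ indexes the *dominant* constraints.

**Step 3 [Updates].** For each $j$, subset $j$ is *accepted* if $\|c(x_k)_{[j]}\|\le\eta_k$, in which case

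$$\lambda_{k+1,[j]}=\bar\lambda_{k,[j]},\qquad \mu_{k+1,j}=\mu_{k,j}.$$

Otherwise it is *rejected*, and

$$\lambda_{k+1,[j]}=\lambda_{k,[j]},\qquad \mu_{k+1,j}=\tau_{k,j}\mu_{k,j},\qquad
\tau_{k,j}=\begin{cases}\tau&\text{if }\mu_{k,j}=\alpha_k,\\ \min(\tau,\alpha_k)&\text{otherwise.}\end{cases} \tag{3.5}$$

Increase $k$ by one and return to Step 1.

The sequence $\{\alpha_k\}$ is nonincreasing, and $\mu_{k,j}\le\alpha_0\tau^i$ once subset $j$ has been rejected $i$ times. Induction on (3.2) and (3.3) gives $0<\omega_k\le\eta_k$.

If $N$ is a closed convex cone with polar $T$, then $v=P_N(v)+P_T(v)$ for every $v$ (Moreau, 1962). Thus (3.4) says precisely that

$$\operatorname{dist}\big(-g^\ell(x_k,\bar\lambda_k),\,N(D_k)\big)\le\omega_k. \tag{3.6}$$

From now on, all sequences are those generated by Algorithm 3.1.

## 4 Global convergence

The only further hypothesis in this section concerns the limit point $x_*$ under study.

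**AS4:** The matrix $J(x_*)Z_*$ has rank $m$.

We begin with two facts that depend only on the update rules.

**Lemma 4.1** *The series $\sum_k\eta_k$ converges. In particular, $\eta_k$ and $\omega_k$ tend to zero.*

**Proof.** The iterations at which $\alpha_k$ takes a given value $a$ are consecutive, and only the first of them is a restart. Their contribution to the series is therefore at most $a^{\alpha_\eta}/(1-\alpha_0^{\beta_\eta})$. Each such $a$ is a value of one of the $q$ sequences $\{\mu_{k,j}\}_k$. The distinct values of any one of these sequences are bounded by $1,\tau,\tau^2,\dots$ in turn. Hence

$$\sum_k\eta_k\le\frac{q}{(1-\tau^{\alpha_\eta})(1-\alpha_0^{\beta_\eta})}.\qquad\square$$

**Lemma 4.2** *If subset $j$ is rejected infinitely often, then $s_k=\mu_{k,j}\|\lambda_{k,[j]}\|$ tends to zero.*

**Proof.** Acceptance gives $s_{k+1}\le s_k+\eta_k$ by (3.1), and rejection gives $s_{k+1}\le\tau s_k$. The nonnegative sequence $s_k+\sum_{l\ge k}\eta_l$ is thus nonincreasing, so $s_k$ has a finite limit $s\ge 0$. Passing to the limit along the rejections yields $s\le\tau s$, whence $s=0$. $\square$

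We can now prove Theorem 4.6 of CGST.

**Theorem 4.3** *Suppose that AS1 and AS2 hold, that a subsequence $\{x_k\}$, $k\in\mathcal K$, converges to $x_*$, and that AS4 holds at $x_*$. Put $\lambda_*=\lambda(x_*)$.*

*(i) There are $\kappa_1,\kappa_2>0$ such that, for all large $k\in\mathcal K$ and all $j$,*

$$\|\lambda(x_k)-\lambda_*\|\le\kappa_2\|x_k-x_*\|, \tag{4.1}$$

$$\|\bar\lambda_k-\lambda_*\|\le\kappa_1\omega_k+\kappa_2\|x_k-x_*\|, \tag{4.2}$$

$$\|c(x_k)_{[j]}\|\le\mu_{k,j}\big(\kappa_1\omega_k+\kappa_2\|x_k-x_*\|+\|(\lambda_k-\lambda_*)_{[j]}\|\big). \tag{4.3}$$

*(ii) Along $\mathcal K$, both $\bar\lambda_k$ and $\lambda(x_k)$ converge to $\lambda_*$, and $\nabla_x\Phi_k$ converges to $g^\ell(x_*,\lambda_*)$.*

*(iii) The point $x_*$ is a Kuhn-Tucker point of (1.1) with multipliers $\lambda_*$.*

**Proof.** If $i\notin\mathcal A_*$, then $a_i^Tx_k-b_i$ has a positive limit along $\mathcal K$, while $\omega_k\to0$. Hence $D_k\subseteq\mathcal A_*$ for large $k\in\mathcal K$, and (3.6) gives

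$$\operatorname{dist}\big(-g^\ell(x_k,\bar\lambda_k),\,N(\mathcal A_*)\big)\le\omega_k. \tag{4.4}$$

By AS2 and AS4, $\|M(x)\|$ is bounded near $x_*$ by some $\kappa_1$, and the function (2.2) is differentiable at $x_*$. The latter fact gives (4.1). From (2.3), (2.1) and (4.4) we get $\|\bar\lambda_k-\lambda(x_k)\|\le\kappa_1\omega_k$, and (4.2) follows. Inserting (4.2) in (3.1) gives (4.3). Part (ii) follows from (4.1), (4.2) and the continuity of $g^\ell$.

Since $N(\mathcal A_*)$ is closed, (4.4) now shows that it contains $-g^\ell(x_*,\lambda_*)$. It remains to prove that $c(x_*)_{[j]}=0$ for each $j$. If subset $j$ is rejected only finitely often, then eventually $\|c(x_k)_{[j]}\|\le\eta_k\to0$. Otherwise $\mu_{k,j}\to0$, and (3.1), part (ii) and Lemma 4.2 give

$$\|c(x_k)_{[j]}\|\le\mu_{k,j}\|\bar\lambda_k\|+s_k\to0\qquad(k\in\mathcal K).\qquad\square$$

## 5 Asymptotic convergence

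Let $x_*$ be a Kuhn-Tucker point with multipliers $\lambda_*$. Following CGST, we call a constraint $i\in\mathcal A_*$ *strongly active* if $-g^\ell(x_*,\lambda_*)\notin N(\mathcal A_*\setminus\{i\})$. Their regularity assumption is the following.

**AS6:** The point $x_*$ is a Kuhn-Tucker point with multipliers $\lambda_*$, and

$$\begin{pmatrix}Z_D^TH^\ell(x_*,\lambda_*)Z_D&Z_D^TJ(x_*)^T\\ J(x_*)Z_D&0\end{pmatrix} \tag{5.1}$$

is nonsingular for each $D\subseteq\mathcal A_*$ that contains every strongly active constraint.

Taking $D=\mathcal A_*$ and looking at the last $m$ rows, we see that AS6 implies AS4. It then follows from (2.1) and (2.3) that $\lambda_*=\lambda(x_*)$, so Theorem 4.3 applies with this $\lambda_*$.

We measure progress by

$$r_k=\max\Big(\eta_k,\ \max_j\|c(x_k)_{[j]}\|\Big).$$

Call iteration $k$ *unsuccessful* if it rejects some subset, that is, if $r_k>\eta_k$. Our first lemma bounds the error in terms of $r_k$.

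**Lemma 5.1** *Suppose that AS1 and AS2 hold, that a subsequence $\{x_k\}$, $k\in\mathcal K$, converges to $x_*$, and that AS6 holds at $(x_*,\lambda_*)$. Then there is $\kappa_3>0$ such that*

$$\|x_k-x_*\|+\|\bar\lambda_k-\lambda_*\|\le\kappa_3r_k\qquad\text{for all }k\in\mathcal K. \tag{5.2}$$

**Proof.** There are finitely many index sets, and $r_k>0$. It therefore suffices to fix a set $D$ that equals $D_k$ for infinitely many $k\in\mathcal K$, and to prove (5.2) for all large such $k$.

As in Theorem 4.3, $D\subseteq\mathcal A_*$ and $\bar\lambda_k\to\lambda_*$. Taking limits in (3.6) gives $-g^\ell(x_*,\lambda_*)\in N(D)$. No constraint outside $D$ can then be strongly active, so (5.1) is nonsingular. Moreover, the map

$$F(x,\lambda)=\big(Z_D^Tg^\ell(x,\lambda),\ A_Dx-b_D,\ c(x)\big)$$

vanishes at $(x_*,\lambda_*)$. Its derivative there is

$$(d,w)\mapsto\big(Z_D^T(H^\ell(x_*,\lambda_*)d+J(x_*)^Tw),\ A_Dd,\ J(x_*)d\big).$$

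If this vector is zero, then $d=Z_Du$ for some $u$, and $(u,w)$ lies in the kernel of (5.1). Thus the derivative is injective. By the definition of differentiability, there is $\gamma>0$ such that

$$\gamma\big(\|x-x_*\|+\|\lambda-\lambda_*\|\big)\le\|F(x,\lambda)\|$$

near $(x_*,\lambda_*)$. Finally, (2.1), (3.6) and the definition of $D_k$ give

$$\|F(x_k,\bar\lambda_k)\|\le\omega_k+\sqrt p\,\kappa_0\omega_k+\sqrt q\,r_k,$$

and $\omega_k\le\eta_k\le r_k$. $\square$

The next lemma is the heart of the proof. It uses the update rules and (3.1), but no property of $f$, $c$ or $A$.

**Lemma 5.2** *Suppose that $\{\bar\lambda_k\}$ is bounded and that, for some $\kappa>0$,*

$$\|\bar\lambda_k-\bar\lambda_{k-1}\|\le\kappa(r_k+r_{k-1})\qquad\text{for all }k\ge1. \tag{5.3}$$

*Then only finitely many iterations are unsuccessful.*

**Proof.** Suppose that the set $\mathcal U$ of unsuccessful iterations is infinite. For $k\in\mathcal U$, choose $j=j(k)$ with $\|c(x_k)_{[j]}\|=r_k$, and put $\nu_k=\mu_{k,j}$. This subset is rejected at iteration $k$. A parameter is below $\tau^i$ after $i$ rejections, so $\nu_k\ge\tau^i$ for at most $qi$ indices $k\in\mathcal U$. Hence $\nu_k\to0$ along $\mathcal U$.

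*(a) Late unsuccessful iterations are not restarts.* Each block of $\lambda_k$ is a block of $\lambda_0$ or of an earlier $\bar\lambda_l$, so $\{\lambda_k\}$ is bounded. Since $\alpha_\eta<1$, for large $k\in\mathcal U$ we have

$$\eta_k<r_k=\nu_k\|(\bar\lambda_k-\lambda_k)_{[j]}\|\le\nu_k^{\alpha_\eta}\le\alpha_k^{\alpha_\eta}.$$

This excludes (3.2). Thus $\alpha_k=\alpha_{k-1}$ and $\eta_k=\alpha_k^{\beta_\eta}\eta_{k-1}$.

*(b) The recursion.* Put $\sigma_k=0$ if subset $j=j(k)$ was accepted at iteration $k-1$, and $\sigma_k=\tau_{k-1,j}$ if it was rejected. In either case, Step 3 and (3.1) give $\nu_k(\bar\lambda_{k-1}-\lambda_k)_{[j]}=\sigma_k\,c(x_{k-1})_{[j]}$. Using (3.1) again, we obtain the identity

$$c(x_k)_{[j]}=\sigma_k\,c(x_{k-1})_{[j]}+\nu_k(\bar\lambda_k-\bar\lambda_{k-1})_{[j]}. \tag{5.4}$$

By (5.3), it follows that $r_k\le\sigma_kr_{k-1}+\kappa\nu_k(r_k+r_{k-1})$. Define $t_k=r_k/\eta_k\ge1$ for all $k$, and $\epsilon_k=\kappa\nu_k\alpha_k^{-\beta_\eta}$ for $k\in\mathcal U$. Since $\nu_k\le\alpha_k<1$,

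$$\kappa\nu_k\le\epsilon_k\le\kappa\nu_k^{1-\beta_\eta}\to0.$$

Dividing the bound on $r_k$ by $\eta_k=\alpha_k^{\beta_\eta}\eta_{k-1}$, we find that

$$(1-\epsilon_k)\,t_k\le\big(\sigma_k\alpha_k^{-\beta_\eta}+\epsilon_k\big)\,t_{k-1}\qquad\text{for all large }k\in\mathcal U. \tag{5.5}$$

*(c) Every late iteration is unsuccessful.* If $k\in\mathcal U$ and $k-1\notin\mathcal U$, then $\sigma_k=0$ and $t_{k-1}=1$. For large $k$, (5.5) would then force $1-\epsilon_k\le\epsilon_k$, which is false. So each large member of $\mathcal U$ has its predecessor in $\mathcal U$. Being infinite, $\mathcal U$ contains all large integers.

*(d) The contradiction.* By (a) and (c), $\alpha_k$ is eventually equal to a constant $\alpha\in(0,1)$. For large $k$ we have $\nu_k<\tau\alpha$, so the first alternative in (3.5) was not applied to subset $j(k)$ at iteration $k-1$. Hence $\sigma_k\le\alpha$, and (5.5) gives

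$$\limsup_{k\to\infty}\frac{t_k}{t_{k-1}}\le\alpha^{1-\beta_\eta}<1.$$

Thus $t_k\to0$, contrary to $t_k\ge1$. $\square$

Theorems 5.5, 5.6 and 5.7 of CGST now follow together.

**Theorem 5.3** *Suppose that AS1 and AS2 hold, that the whole sequence $\{x_k\}$ converges to $x_*$, and that AS6 holds at $(x_*,\lambda_*)$.*

*(i) The vector $\mu_k$ is eventually constant. In particular, all penalty parameters are bounded away from zero, and $\alpha_k=\alpha_{\min}\in(0,1)$ for all large $k$.*

*(ii) There is $\kappa_4>0$ such that*

$$\|x_k-x_*\|+\|\bar\lambda_k-\lambda_*\|\le\kappa_4\big(\alpha_{\min}^{\beta_\eta}\big)^k\qquad\text{for all }k.$$

*Thus $x_k$ and $\bar\lambda_k$ converge at least R-linearly, with R-factor at most $\alpha_{\min}^{\beta_\eta}$.*

**Proof.** The sequence $\{\bar\lambda_k\}$ converges by Theorem 4.3, and (5.2) implies (5.3) with $\kappa=\kappa_3$. By Lemma 5.2, no subset is rejected once $k$ is large, which proves (i). For large $k$ we then have $r_k=\eta_k$ and, by (3.3), $\eta_k=\alpha_{\min}^{\beta_\eta}\eta_{k-1}$. Part (ii) now follows from (5.2). $\square$

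## 6 An extension and an example

### 6.1 Several limit points

The penalty parameters can vanish when the iterates have several limit points, as CGST point out at the end of their Section 5. Since Lemma 5.2 involves only the multipliers and the residuals, this cannot happen if the limit points are regular and share their multipliers.

**Corollary 6.1** *Suppose that AS1 and AS2 hold and that $\{x_k\}$ is bounded. Suppose also that there is a single vector $\lambda_*$ such that AS6 holds at $(x_*,\lambda_*)$ for every limit point $x_*$. Then $\mu_k$ is eventually constant, and $\bar\lambda_k$ converges to $\lambda_*$ with R-factor at most $\alpha_{\min}^{\beta_\eta}$.*

**Proof.** Every subsequence has a further subsequence to which Theorem 4.3 and Lemma 5.1 apply. Hence $\bar\lambda_k\to\lambda_*$, and $\|\bar\lambda_k-\lambda_*\|/r_k$ is bounded over all $k$. The proof of Theorem 5.3 now applies to the multipliers. $\square$

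### 6.2 The role of the reduction rule

Only step (d) of Lemma 5.2 uses the particular form of (3.5). The simpler rule $\tau_{k,j}=\tau$ would not suffice. To see this, minimize $4z$ over $(y,z)\in\mathbb R^2$ subject to $y=0$ and $z=0$, with one subset for each constraint and no inequalities. Take $\lambda_0=0$, $\mu_0=(\tfrac14,\tfrac14)$ and $\tau=\alpha_\eta=\beta_\eta=\tfrac12$, and solve the subproblems exactly.

Under the simpler rule, induction gives $\eta_k=2^{-k-1}$ and $x_k=(0,-4\mu_{k,2})=(0,-2^{-k})$. The first subset is always accepted and the second is always rejected. Thus $\mu_{k,2}\to0$, although $\{x_k\}$ converges to a point satisfying AS6.

## 7 Conclusion

The global convergence of Algorithm 3.1 at limit points satisfying AS4 follows from the summability of its tolerances and the closedness of a polyhedral cone. For a convergent sequence satisfying AS6, the lower bounds on the penalty parameters and the R-linear rate follow from the error bound (5.2) and the identity (5.4). The number of subsets enters only through constants. We have not revisited the second-order results or the algorithmic variants in Sections 6 and 7 of CGST.
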